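# Deterministic Information-Directed Sampling Can Take Exponentially Long to Learn the Parameter Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical bound information-directed sampling (EBIDS) is a linear bandit algorithm whose first phase tightens a conservative upper bound on the parameter norm. The existing guarantee for reaching relative accuracy $g$ requires this phase to be exponentially long. We ask whether that is an artifact of the analysis, and show that it is not. In every dimension $d\ge 2$ and for every mixture weight, the phase can require $\exp\{\Omega(1/g)\}$ rounds. In the plane we determine the worst case: with $K$ actions it is $\exp\{\Theta(K\log(1+1/(gK)))\}$. The cause is the use of deterministic information-directed sampling. If the same information ratio is minimized over distributions, then $\tilde O(g^{-4})$ rounds and $\tilde O(g^{-2})$ regret suffice on every action set. Up to logarithms, this regret is optimal, and this number of rounds is optimal among algorithms with $\tilde O(\sqrt T)$ regret.

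**Keywords and phrases:** linear bandits, information-directed sampling, norm bounds, randomization.

## 1 Introduction

We study linear bandits in which the learner starts with a loose upper bound $B$ on the norm $B^*$ of the reward parameter. Suder and Laber (2025) proposed EBIDS, an information-directed sampling (IDS) algorithm that improves this bound as it runs. During a *bound exploration phase*, its information gain puts weight $\alpha$ on raising the smallest eigenvalue of the design matrix. Their Proposition 2 states that the bound falls to $(1+g)B^*$ if $1-\alpha=O(g^2)$ and the phase is long enough. The length they require is $\exp\{\Omega(B^2g^{-6})\}$, whereas a fixed design needs only $\tilde O(g^{-2})$ observations. How long does the phase really have to be?

We show that an exponential length can be necessary, even with two parameters and homoskedastic noise. In the plane, each additional action can multiply the required time by about $g^{-4}$, with a factor that diminishes until there are about $1/g$ actions. We prove a matching upper bound on the logarithm of the time for all planar action sets. We also prove the upper bound $\exp\{O(g^{-2})\}$ in every dimension.

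EBIDS minimizes its information ratio over single actions. This restriction is usually considered harmless in linear bandits, because it preserves the standard regret bounds (Kirschner and Krause, 2018). For learning the norm it is exponentially costly. Minimizing over distributions gives a polynomial time that does not depend on the number of actions, and it allows $\alpha$ to stay fixed.

Section 2 discusses earlier work, Section 3 fixes notation, and Section 4 reviews EBIDS. Section 5 explains the slowdown informally and defines the randomized variant. Section 6 states the results, whose proofs are in the Supplementary Materials.

## 2 Related works

IDS is due to Russo and Van Roy (2018), who observed that stationary policies may need to randomize when an action is completely uninformative. Kirschner and Krause (2018) developed the frequentist and deterministic versions. In our examples all actions have the same noise level and feature norms in $[1/2,1]$, so the usual regret bounds for the two versions agree. Kirschner, Lattimore and Krause (2020) bound information ratios in partial monitoring by mixing a greedy action with an informative one. Our Proposition 3 is a short adaptation of their argument. Our main new results are Propositions 1 and 2.

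Gales, Sethuraman and Jun (2022) obtain norm-agnostic regret bounds without estimating the norm. Dedicated designs for norm estimation on balls and ellipsoids appear in Zhang, Hadiji and Combes (2025) and Maiti, Xu and Jamieson (2026). Banerjee et al. (2023) show that, on suitably curved action sets, $\sqrt T$ regret forces the smallest eigenvalue of the expected design matrix to grow like $\sqrt T$. On our action sets the smallest eigenvalue grows only polylogarithmically, although the algorithm targets it explicitly.

Trade-offs between regret and estimation accuracy are studied by Simchi-Levi and Wang (2023) and in the preprint arXiv:2612.06557. Our Proposition 4 uses the standard change-of-measure argument for such trade-offs. We know of no earlier lower bound on the length of the bound exploration phase.

## 3 Setup and notation

In round $t$ the learner chooses $A_t\in\mathcal A$ and observes $Y_t=\langle\phi(A_t),\theta^*\rangle+\eta_t$. Given the past and $A_t$, the noise is centered and $\rho(A_t)$-subgaussian. The set $\mathcal A$ is compact. The maps $\phi$ and $\rho$ are known and continuous, with $0<L\le\|\phi(a)\|\le U$ and $0<\rho_{\min}\le\rho(a)\le\rho_{\max}$.

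Put $x(a)=\phi(a)/\rho(a)\in\mathbb R^d$. We assume that, for some $\kappa>0$,
$$\max_a\langle x(a),v\rangle^2\ge\kappa\quad\text{for every unit vector }v.$$
Let $a^*$ be an optimal action, $\Delta(a)=\langle\phi(a^*)-\phi(a),\theta^*\rangle$, and $\mathcal{PR}_T=\sum_{t\le T}\Delta(A_t)$. We assume $0<B^*=\|\theta^*\|<B$ and $g\in(0,1]$.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They depend only on $d,L,U,\rho_{\min},\rho_{\max},\kappa,B^*$ and the inputs $B,\gamma,\delta$ below. In particular, they do not depend on $g$, $\alpha$, $t$ or the number of actions.

## 4 Review of empirical bound information-directed sampling

Fix $\gamma>0$ and $\delta\in(0,1)$. Define
$$W_t=\gamma I+\sum_{n<t}x(A_n)x(A_n)^\top,\qquad \hat\theta_t=W_t^{-1}\sum_{n<t}x(A_n)\frac{Y_n}{\rho(A_n)}.$$
Let $\lambda_t$ be the smallest eigenvalue of $W_t$ and $v_t$ a corresponding unit eigenvector. Put $\Gamma_t=\log\det(W_t/\gamma)$ and
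$$\beta^{1/2}_{t,\zeta}(B)=\sqrt{2\log(1/\zeta)+\Gamma_t}+\sqrt\gamma B.$$

**Theorem 1** (Abbasi-Yadkori et al., 2011; Kirschner and Krause, 2018). *Under any policy, the following event has probability at least $1-\delta$:*
$$E_\delta=\{\|\hat\theta_t-\theta^*\|_{W_t}\le\beta^{1/2}_{t,\delta}(B^*)\text{ for all }t\}.$$

With $\zeta_t=\min\{\delta,t^{-2}\}$, EBIDS computes
$$\hat B_t=\min\{B,\ \|\hat\theta_t\|+\beta^{1/2}_{t,\zeta_t}(B)/\sqrt{\lambda_t}\},\qquad b_t=\beta^{1/2}_{t,\zeta_t}(\hat B_t),\qquad r_t=b_t/\sqrt{\lambda_t}.$$
The bound it passes to its second phase is
$$\tilde B_t=\min\Big\{B,\ \min_{n\le t}\big(\|\hat\theta_n\|+r_n\big)\Big\}.$$

Let $w_t(a)=b_t\|\phi(a)\|_{W_t^{-1}}$, and let $A_t^U$ maximize $\langle\phi(a),\hat\theta_t\rangle+w_t(a)$. The gap estimate is
$$\hat\Delta_t(a)=\langle\phi(A_t^U)-\phi(a),\hat\theta_t\rangle+w_t(A_t^U)+w_t(a).$$
Write $z_t(a)=|\langle x(a),v_t\rangle|$. The information gain is $I_t=\alpha I_t^B+(1-\alpha)I_t^U$, where
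$$I_t^B(a)=\tfrac12\log\Big(1+\frac{z_t(a)^2}{\lambda_t}\Big),\qquad I_t^U(a)=\tfrac12\log\frac{\|\phi(A_t^U)\|^2_{W_t^{-1}}}{\|\phi(A_t^U)\|^2_{(W_t+x(a)x(a)^\top)^{-1}}}.$$

During bound exploration, EBIDS plays a minimizer of $\hat\Delta_t(a)^2/I_t(a)$. The ratio is infinite when $I_t(a)=0$, and all ties may be broken arbitrarily. We call this rule *deterministic EBIDS*. We let the phase run indefinitely and study
$$\tau_g=\inf\{t:\tilde B_t\le(1+g)B^*\}.$$

## 5 Randomized EBIDS

The following informal picture ignores logarithms and is not used in the proofs. For $\alpha$ near one, the deterministic rule essentially minimizes $\hat\Delta_t(a)/z_t(a)$. Suppose an action is displaced from $a^*$ by $h$ in the poorly measured direction and has gap $\sigma h$. Once $t\gg h^{-2}$, its score is about $\sigma$, however small $h$ is. Yet each play adds only $h^2$ to $\lambda_t$.

Exploring on one side of $a^*$ also tilts $v_t$, which makes $a^*$ itself look informative. The rule then plays $a^*$ until the tilt decays to $t^{-1/2}$. This limits the total displacement to $\sqrt t$, so the displaced action supplies information $h\sqrt t$. It would supply the required $g^{-2}$ at time $g^{-4}h^{-2}$. Just before then, an action with displacement of order $g^2h$ and a slightly smaller $\sigma$ can take over, and the wait begins again.

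A randomized rule can instead play a large displacement with small probability. *Randomized EBIDS* samples $A_t$ from
$$\pi_t\in\operatorname*{arg\,min}_{\pi}\ \hat\Delta_t(\pi)^2/I_t(\pi),$$
where $\pi$ ranges over distributions on $\mathcal A$ and $f(\pi)=\int f\,d\pi$. Everything else is unchanged. For either rule, $\Psi_t$ denotes the minimal ratio.

## 6 Analysis of the bound exploration phase

We begin with the lower bounds. They use $\theta^*=e_1$, $\rho\equiv1$, and action sets satisfying Section 3 with $L=1/2$, $U=1$ and $\kappa=1/(81d)$.

**Proposition 1.** *Let $d\ge2$. On $E_\delta$, deterministic EBIDS satisfies the following.*

*(a) There is a constant $c_1$ such that, for every integer $2\le K\le c_1/(2g)$, some set of $K+d-2$ actions gives*
$$\tau_g>\Big(\frac{c_1}{gK}\Big)^{4(K-1)}.$$
*In particular, for small $g$ some finite action set gives $\tau_g\ge e^{c/g}$.*

*(b) On one fixed compact action set, for all $T\ge16$,*
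$$\tilde B_T-B^*\ge \frac{c}{\log T\,(\log\log T)^2}.$$

*(c) On the standard basis, with constant $\alpha<1$, we have $\tilde B_T-B^*\ge c\sqrt{1-\alpha}$ for all $T$.*

*Parts (a) and (b) hold for every $\alpha\in[0,1]$, even if $\alpha$ is chosen from the data in each round.*

Part (c) shows that the condition on $\alpha$ in the next result is necessary, up to a constant.

**Proposition 2.** *There is a constant $c_2$ such that, if $1-\alpha\le c_2g^2$, deterministic EBIDS satisfies the following on $E_\delta$.*

*(a) In every dimension, $\log\tau_g\le C/g^2$.*

*(b) If $d=2$ and $|\mathcal A|\le K$, where $2\le K\le\infty$, then*
$$\log\tau_g\le CK\log\Big(1+\frac1{gK}\Big).$$
*For $K=\infty$ the right side means $C/g$.*

Apply Proposition 1(a) with $\min\{K,\lfloor c_1/(2g)\rfloor\}$ actions. Together with Proposition 2(b), it shows that for small $g$ and such $\alpha$, the planar worst case is
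$$\log\tau_g\asymp K\log\Big(1+\frac1{gK}\Big),\qquad\text{uniformly in }2\le K\le\infty.$$

Randomization removes both the exponential time and the condition on $\alpha$.

**Proposition 3.** *Let $\alpha\in(0,1)$ and $S_T=B^2+\log(eT)$. With probability at least $1-3\delta$, randomized EBIDS satisfies*
$$\mathcal{PR}_T\le C\sqrt{TS_T\log(eT)/(1-\alpha)}\quad\text{for all }T,$$
*and, for all $g$ and all $T<\tau_g$,*
$$T\le\frac{CS_T\log^2(eT)}{\alpha^2g^4},\qquad \mathcal{PR}_T\le\frac{CS_T\log(eT)}{\alpha g^2}.$$
*Here $C$ does not depend on $B$.*

Thus $\alpha=1/2$ gives $\tau_g=\tilde O(g^{-4})$, at a regret of $\tilde O(g^{-2})$, for all $g$ simultaneously.

The last result applies to arbitrary norm bounds. Let $\bar B_t$ be computed from the rounds before $t$. Call the sequence *valid* for a policy if $\mathbb P_\theta(\bar B_t\ge\|\theta\|\text{ for all }t)\ge1-\delta$ whenever $\|\theta\|\le B$.

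**Proposition 4.** *Let the noise be Gaussian with standard deviation $\rho(A_t)$, and let $(\bar B_t)$ be valid for the policy in use.*

*(a) Suppose $\mathcal A$ is finite, $a^*$ is unique, and $\phi(a^*)$ is not parallel to $\theta^*$. There is $c_*>0$, depending only on the instance, such that for every policy and all small $g$,*
$$\mathbb P\big(\exists t:\ \bar B_t\le(1+g)B^*,\ \mathcal{PR}_{t-1}\le c_*g^{-2}\big)\le\delta+1/4.$$

*(b) Under deterministic EBIDS on the instance of Proposition 1(b), for all large $T$,*
$$\mathbb P(\bar B_T\ge B^*+c/\log^4T)\ge3/4-2\delta.$$

By (a), randomized EBIDS pays the optimal regret for accuracy $g$, up to logarithms, on every such instance. It also follows that a policy with $\tilde O(\sqrt T)$ regret needs $\tilde\Omega(g^{-4})$ rounds. By (b), a better formula for the bound cannot make the deterministic rule polynomial, because the necessary information is never collected.

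## 7 Discussion

Deterministic and randomized IDS can share a regret bound and still acquire a targeted piece of information at exponentially different speeds. This matters when an information gain serves a goal other than regret. For EBIDS, sampling from the minimizing distribution is enough to repair the problem.

Our lower bounds concern worst-case action sets and small $g$. They do not conflict with the simulations of Suder and Laber (2025). We have not determined the deterministic worst case for $d\ge3$, where $\log\tau_g$ lies between $c/g$ and $C/g^2$. The planar proof relies on a gap between the two eigenvalues, and in higher dimensions the smallest eigenvalue may be repeated.

# Supplementary Materials

## A Notation and lemmas

Write $z_t=z_t(A_t)$ and $X=U/\rho_{\min}$.

**Lemma 1.** *On $E_\delta$, under either rule, the following hold for all $t$ and $a$, with a constant $c_0\in(0,1)$.*

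*(i) $b_t\asymp\sqrt{\log(et)}$ and $\|\hat\theta_t-\theta^*\|_{W_t}\le(1-c_0)b_t$.*

*(ii) $\min\{B-B^*,\,c_0\min_{n\le t}r_n\}\le\tilde B_t-B^*\le2r_t$.*

*(iii) $\Delta(a)+c_0w_t(a)\le\hat\Delta_t(a)\le\Delta(a)+2w_t(a)+2w_t(A_t^U)-\Delta(A_t^U)\le C(1+r_t)$.*

*(iv) $\hat\Delta_t(a)\ge2w_t(a)\ge cb_t/\sqrt t$, and $\hat\Delta_t(A_t^U)=2w_t(A_t^U)$.*

*(v) Both $I_t^B(a)$ and $I_t^U(a)$ are at most $\frac12\|x(a)\|^2_{W_t^{-1}}$. Moreover,*
$$\sum_{n\le t}\|x(A_n)\|^2_{W_n^{-1}}\le C\log(et),\qquad(1-\alpha)\Psi_t\le Cb_t^2.$$

*Only $c_0$ and the upper bound on $b_t$ involve constants that depend on $B$.*

**Lemma 2.** *For any sequence of actions, $\sum_{t\le n}z_t^2\le4d(1+X^2/\gamma)\lambda_n$.*

Lemma 2 of Suder and Laber (2025) states a similar inequality. Its proof omits the cross terms of the rank-one update, so we give an independent one, using a potential in the style of Batson et al. (2012).

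A *ladder* with ratio $m\ge2$ and slopes $\sigma_j\in[1,2]$ is the instance with $\theta^*=e_1$, $\rho\equiv1$, $\phi(a)=a$, and actions $e_1,e_3,\dots,e_d$ together with the *rungs*
$$a_j=(1-\sigma_jh_j)e_1+h_je_2,\qquad h_j=m^{-j}/4,\qquad j=0,1,\dots$$
There may be finitely or infinitely many rungs. We have $\Delta(a_j)=\sigma_jh_j$, and all norms lie in $[1/2,1]$. For a unit vector $v$ in the span of $e_1$ and $e_2$, one of $|\langle e_1,v\rangle|$ and $|\langle a_0,v\rangle|$ is at least $1/9$. Hence we may take $\kappa=1/(81d)$.

**Lemma 3.** *Suppose a ladder contains $a_0,\dots,a_J$, and $\sigma_j-\sigma_{j+1}\ge1/N$ for $j<J$, where $N\ge\max\{J,1\}$. On $E_\delta$, deterministic EBIDS with arbitrary weights $\alpha_t\in[0,1]$ satisfies*
$$\lambda_T\le e_2^\top W_Te_2\le CmN^2\log(eT)\qquad\text{for all }T\le m^{2J+2}.$$

**Lemma 4.** *Let the noise be as in Proposition 4, let $(\bar B_t)$ be valid, and let $\|\theta^*+u\|\le B$. Then*
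$$\mathbb P_{\theta^*}\Big(\exists t:\ \bar B_t<\|\theta^*+u\|,\ \sum_{n<t}\langle x(A_n),u\rangle^2\le\tfrac14\Big)\le\delta+\tfrac14.$$

## B Proofs of theoretical results

### B.1 Proof of Lemma 1

The estimate for $b_t$ follows from $\Gamma_t\le C\log(et)$. Put $b_t^*=\beta^{1/2}_{t,\delta}(B^*)$. Since $\|\hat\theta_t\|\ge B^*-b_t^*/\sqrt{\lambda_t}$, we have $\hat B_t\ge B^*+(B-B^*)\sqrt{\gamma/\lambda_t}$. Therefore
$$b_t-b_t^*\ge\frac{\gamma(B-B^*)}{\sqrt{\lambda_t}}+\Big[\sqrt{2\log(1/\zeta_t)+\Gamma_t}-\sqrt{2\log(1/\delta)+\Gamma_t}\Big].$$
The bracket is nonnegative, and it is at least $c\sqrt{\log(et)}$ for $t\ge\max\{2,1/\delta\}$. For smaller $t$ the first term is at least $c$. This proves (i), and (ii) follows by the triangle inequality.

The estimate $\hat\Delta_t(a)$ is the largest upper confidence bound minus the lower confidence bound of $a$. The former exceeds the optimal mean by an amount in $[0,\,2w_t(A_t^U)-\Delta(A_t^U)]$. By (i), the latter is below the mean of $a$ by an amount in $[c_0w_t(a),2w_t(a)]$. With $w_t\le Ur_t$, this gives (iii). Part (iv) follows from the definition of $A_t^U$ and $\lambda_{\max}(W_t)\le Ct$.

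Put $k=\|x(a)\|^2_{W_t^{-1}}\le X^2/\gamma$. We have $z_t(a)^2/\lambda_t\le k$ and $W_t+x(a)x(a)^\top\preceq(1+k)W_t$, so both gains are at most $\frac12\log(1+k)$. Also $k\le C\log(1+k)$, and along the played actions these logarithms sum to $\Gamma_{t+1}$. Finally, the Sherman–Morrison formula gives $I_t^U(a)=\frac12\log(1+k)$ at $a=A_t^U$. Evaluating the ratio there bounds $(1-\alpha)\Psi_t$. ∎

### B.2 Proof of Lemma 2

Let $G_t=W_t+\lambda_nI$ and $x=x(A_t)$. For $t\le n$, the Sherman–Morrison formula gives
$$\operatorname{tr}G_t^{-1}-\operatorname{tr}G_{t+1}^{-1}=\frac{x^\top G_t^{-2}x}{1+x^\top G_t^{-1}x}\ge\frac{z_t^2}{4\lambda_n^2(1+X^2/\gamma)}.$$
Sum over $t$ and use $\operatorname{tr}G_1^{-1}\le d/\lambda_n$. ∎

### B.3 Proof of Lemma 3

Fix $T\le m^{2J+2}$ and put $\ell=\sqrt{\log(eT)}$, so that $b_t\le C\ell$ for $t\le T$. The matrix $W_t$ is block diagonal. Write its upper left block as
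$$\begin{pmatrix}P_t&H_t\\H_t&V_t\end{pmatrix},$$
and let $\mu_t$ be the smaller eigenvalue of this block. Since $V_t\le P_t$, the larger eigenvalue lies in $[P_t,2P_t]$. Taking determinants gives
$$V_t\le2\mu_t+H_t^2/P_t.\tag{1}$$

Call a round $t\le T$ *costly* if it plays a rung $a_j$ with
$$h_j^2>C_1N\ell^2\|a_j\|^2_{W_t^{-1}}.$$
The constant $C_1$ is fixed in Step 2, and the constants in Steps 1 and 2 do not depend on it.

**Step 1: a comparison inequality.** Consider a costly round, with $A_t=a_j$ and $h=h_j$. By Lemma 1(iii) and (v), for large $C_1$,
$$(1-\alpha_t)\Psi_tI_t^U(a_j)\le\frac{Ch^2}{C_1N}\le\frac{\hat\Delta_t(a_j)^2}{16N}.$$
Since $\Psi_tI_t(a_j)=\hat\Delta_t(a_j)^2$, it follows that
$$\alpha_t\Psi_tI_t^B(a_j)\ge\Big(1-\frac1{16N}\Big)\sigma_j^2h^2.$$
In particular $I_t^B(a_j)>0$, so $v_t$ has a nonzero projection onto the first two coordinates and $\lambda_t=\mu_t$. Normalize this projection to a unit eigenvector $(q,p)$ of the block. For $a$ in the span of $e_1$ and $e_2$, put $z(a)=|\langle a,qe_1+pe_2\rangle|$.

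For these actions, $I_t^B(a)=\frac12\log(1+kz(a)^2)$ with a common $k\in(0,1/\gamma]$. Every action also satisfies $\hat\Delta_t(a)^2\ge\alpha_t\Psi_tI_t^B(a)$. Concavity of the logarithm and boundedness of $k$ give, respectively,
$$\hat\Delta_t(a)\ge\Big(1-\frac1{16N}\Big)\sigma_jh\min\Big\{1,\frac{z(a)}{z(a_j)}\Big\},\qquad \hat\Delta_t(a)\ge ch\frac{z(a)}{z(a_j)}.\tag{2}$$

**Step 2: the tilt is small in a costly round.** We have
$$z(a_j)\le\sqrt{\lambda_t}\|a_j\|_{W_t^{-1}}\le \frac{Ch}{r_t\sqrt{C_1}}.$$
Apply the second inequality in (2) to an action $a\in\{e_1,a_0\}$ with $z(a)\ge1/9$. This gives $r_t\sqrt{C_1}\le C(1+r_t)$. Hence $r_t\le C/\sqrt{C_1}$ for large $C_1$.

Put $w_*=w_t(e_1)$. Since $e_1=(a_j-he_2)/(1-\sigma_jh)$,
$$w_*\le2\{w_t(a_j)+r_th\}\le Ch/\sqrt{C_1}.$$
Fix $C_1$ large enough that $r_t\le1/32$ and $16w_*<h$.

For every rung, $w_t(a_i)\le w_*+r_th_i$. For $i\ge3$, we have $w_t(e_i)\le r_t$ and $\Delta(e_i)=1$. Thus $2w_t(a)-\Delta(a)\le2w_*$ for all actions, and Lemma 1(iii) yields
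$$\hat\Delta_t(e_1)\le4w_*,\qquad\hat\Delta_t(a_i)\le(\sigma_i+2r_t)h_i+4w_*.\tag{3}$$

Apply the first inequality in (2) to $e_1$, using $z(e_1)=|q|$ and $z(a_j)\le|q|+h$:
$$4w_*\ge\frac h2\cdot\frac{|q|}{|q|+h}\ge\frac14\min\{h,|q|\}.$$
Since $16w_*<h$, we conclude that $|q|\le16w_*<1/4$, and so $|p|\ge1/2$.

The spectral decomposition of the block gives $w_*\le r_t|q|+b_t/\sqrt{P_t}$, and $r_t|q|\le w_*/2$. The eigenvector equation gives $H_t|p|=(P_t-\mu_t)|q|$. Therefore every costly round satisfies
$$w_*\le C\ell/\sqrt{P_t},\qquad H_t\le C\ell\sqrt{P_t}.\tag{4}$$

**Step 3: a rung is abandoned once the next is competitive.** Suppose also that $j<J$ and $r_t\le1/(16N)$. We claim that $h_{j+1}\le1000Nw_*$.

Otherwise $|q|\le h_{j+1}/(60N)$, and so
$$\frac{z(a_{j+1})}{z(a_j)}\ge\frac{h_{j+1}|p|-|q|}{h_j|p|+|q|}\ge\frac{h_{j+1}}{h_j}\Big(1-\frac1{15N}\Big).$$
Combining this with (2) and (3), and dividing by $h_{j+1}$, gives
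$$\sigma_{j+1}+\frac1{8N}+\frac1{250N}\ge\Big(1-\frac1{16N}-\frac1{15N}\Big)\sigma_j.$$
As $\sigma_j\le2$, this contradicts $\sigma_j-\sigma_{j+1}\ge1/N$, which proves the claim.

The claim and (4) give $h_jH_t\le CmN\ell^2$. For $j\ge J$, (4) alone gives $h_JH_t\le Cm^{-J}\ell\sqrt T\le Cm\ell$. Thus every costly round with $r_t\le1/(16N)$ satisfies
$$h_{\min\{j,J\}}H_t\le CmN\ell^2.\tag{5}$$

**Step 4: summation.** By Lemma 1(v), the rounds that are not costly add at most $CN\ell^4$ to $V_T$.

Choose $C_2$ so that $\mu_t\ge C_2N^2\ell^2$ implies $b_t/\sqrt{\mu_t}\le1/(16N)$. Let $t_0$ be the first round at which $\mu_t$ reaches this level, or $T$ if that is earlier. Then $\mu_{t_0}\le CN^2\ell^2$.

Apply (4) at the last costly round before $t_0$, if there is one, and apply Cauchy–Schwarz to the remaining rounds before $t_0$. This gives
$$H_{t_0}\le C\ell\sqrt{P_{t_0}}+1+\sqrt{CN\ell^4P_{t_0}}.$$
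By (1), $V_{t_0}\le CN^2\ell^2+CN\ell^4$.

Group the costly rounds in $[t_0,T)$ by $i=\min\{j,J\}$. Each play of $a_j$ adds at least $h_j/2$ to $H$. If $t$ is the last round of group $i$, that group therefore adds at most $h_i(2H_t+1)$ to $V_T$. By (5), this is at most $CmN\ell^2$. There are at most $J+1\le2N$ groups, so
$$V_T\le CmN^2\ell^2+CN\ell^4.$$
The lemma follows because $\ell^2\le1+(2J+2)\log m\le CmN$. ∎

### B.4 Proof of Lemma 4

Stop the experiment just before the observation that would take $\sum_n\langle x(A_n),u\rangle^2$ above $1/4$. Over any finite horizon, the chain rule bounds the Kullback–Leibler divergence between the stopped experiments under $\theta^*$ and $\theta^*+u$ by $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The event in the lemma, restricted to that horizon, is determined by the stopped experiment. It has probability at most $\delta$ under $\theta^*+u$. Now let the horizon tend to infinity. ∎

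### B.5 Proof of Proposition 1

Under the assumptions of Lemma 3, Lemma 1(i) and (ii) give a constant $c_1$ such that
$$\tilde B_T-B^*\ge\frac{2c_1}{N\sqrt m}\qquad\text{for }T\le m^{2J+2}.\tag{6}$$

For (a), use the rungs $a_0,\dots,a_J$ with
$$J=K-2,\qquad N=K,\qquad\sigma_j=2-j/K,\qquad m=\{c_1/(gK)\}^2\ge4.$$
The right side of (6) is $2g$, so $\tau_g>m^{2(K-1)}$. Taking $K=\lfloor c_1/(2g)\rfloor$ gives the exponential bound.

For (b), use infinitely many rungs, with $m=2$ and $\sigma_j=1+1/\log(j+3)$. Apply (6) with $J=\lceil\log T\rceil$ and $N=(J+3)\log^2(J+3)$.

For (c), whenever $e_2$ is played, Lemma 1 gives
$$1\le\hat\Delta_t(e_2)^2=\Psi_tI_t(e_2)\le\frac{C\log(et)}{(1-\alpha)\,e_2^\top W_te_2}.$$
Hence $\lambda_t\le C\log(et)/(1-\alpha)$ for all $t$. Apply Lemma 1(i) and (ii). ∎

### B.6 Proof of Proposition 2

Take $c_2\le1/2$ and fix any $T<\tau_g$. It suffices to bound $\log T$. By Lemma 1(ii), for $t\le T$,
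$$r_t>gB^*/2,\qquad\lambda_t\le C\log(et)/g^2.\tag{7}$$

Define $s_t=\sqrt{\alpha\Psi_t/(2\lambda_t)}$. From $\hat\Delta_t(a)^2\ge\alpha\Psi_tI_t^B(a)$ and $\log(1+k)\ge k/(1+k)$, we get
$$s_tz_t(a)\le(1+X^2/\lambda_t)\hat\Delta_t(a)\qquad\text{for all }a.\tag{8}$$
Choosing $a$ with $z_t(a)^2\ge\kappa$ gives $s_t\le C(1+r_t)$. By (7), it follows that $\Psi_t\le Cb_t^2/g^2$.

For small $c_2$, Lemma 1(v) now gives $(1-\alpha)\Psi_tI_t^U(A_t)\le\{c_0w_t(A_t)/2\}^2$. Hence $\hat\Delta_t(A_t)\le s_tz_t+c_0w_t(A_t)/2$. By Lemma 1(iii) and (iv),
$$s_tz_t\ge\Delta(A_t)+cb_t/\sqrt t.\tag{9}$$

**Part (a).** By (9) and the bound on $s_t$, we have $z_t^2\ge c\min\{\log(et),\lambda_t\}/t$. Using $\lambda_t\ge\gamma$ in Lemma 2 gives $\lambda_n\ge c\log(en)$ for $n\le T$. Substituting this back gives
$$\lambda_n\ge c\log^2(en)\qquad(n\le T).\tag{10}$$
Comparison with (7) proves (a).

**Part (b).** Write $\Phi=K\log(1+1/(gK))$, with $\Phi=1/g$ and $1/K=0$ when $K=\infty$. Both $\log(2/g)$ and $\min\{K,1/g\}$ are at most $C\Phi$. We may therefore assume that $T$ exceeds a large constant times $g^{-10}$.

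We consider only rounds $t_0\le t\le T$, where $t_0=\lceil\sqrt T\rceil$. Put
$$\ell=\sqrt{\log T},\qquad\varepsilon_t=\ell/\sqrt t,\qquad\bar r_t=\ell/\sqrt{\lambda_t}.$$
Then $b_t\asymp\ell$. By (10), $\bar r_t\le C$ and $s_t\le C$. Since $\operatorname{tr}W_t\asymp t$, (7) shows that the gap $\Lambda_t$ between the two eigenvalues satisfies $\Lambda_t\asymp t$.

The matrix $W_{t+1}-\lambda_tI$ has determinant $\Lambda_tz_t^2$ and largest eigenvalue in $[\Lambda_t,\Lambda_t+X^2]$. Hence
$$(1-C/t)z_t^2\le\lambda_{t+1}-\lambda_t\le z_t^2.\tag{11}$$

**Step 1: passing to the true gaps.** We claim that, for a constant $C_3$ and $s_t'=\max\{s_t-C_3\bar r_t,0\}$,
$$s_t'z_t(a)\le\Delta(a)+C\varepsilon_t\qquad\text{for all }a.\tag{12}$$

The spectral decomposition of $W_t$ gives $w_t(a)\le C\{\varepsilon_t+\bar r_tz_t(a)\}$. Since $s_t/\lambda_t\le C\bar r_t$, (8) gives $(s_t-C\bar r_t)z_t(a)\le\hat\Delta_t(a)$. At $a=A_t^U$, these two facts and Lemma 1(iv) imply
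$$(s_t-C'\bar r_t)z_t(A_t^U)\le C\varepsilon_t$$
for a constant $C'$. If $s_t\le(C'+1)\bar r_t$, then (12) is trivial for $C_3\ge C'+1$. Otherwise $\bar r_tz_t(A_t^U)\le C\varepsilon_t$, so $w_t(A_t^U)\le C\varepsilon_t$. Lemma 1(iii) then gives (12) for large $C_3$.

Choose orthonormal coordinates with $e_1$ parallel to $x(a^*)$. Put
$$y(a)=|\langle x(a),e_2\rangle|,\qquad y_t=y(A_t),\qquad q_t=|\langle v_t,e_1\rangle|.$$
Then $|z_t(a)-y(a)|\le Cq_t$. At $a=a^*$, (12) gives $s_t'q_t\le C\varepsilon_t$. Together with (9) and (12), this provides constants $c_4\le C_4$ such that
$$s_t'y(a)\le\Delta(a)+C_4\varepsilon_t\ \text{ for all }a,\qquad s_tz_t\ge\Delta(A_t)+3c_4\varepsilon_t.\tag{13}$$

Define
$$\sigma(\varepsilon)=\inf_{a:\,y(a)>0}\frac{\Delta(a)+\varepsilon}{y(a)},\qquad D_t=\sigma(C_4\varepsilon_t)-\sigma(c_4\varepsilon_t).$$
The function $\sigma$ is nonnegative and nondecreasing. By the definition of $\kappa$, it satisfies $\sigma(\varepsilon)\le C(1+\varepsilon)$. By (13), $\sigma(C_4\varepsilon_t)\ge s_t-C_3\bar r_t$.

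**Step 2: a potential for the tilt.** Let
$$F_t=e_2^\top W_te_2-\lambda_t=\Lambda_tq_t^2,\qquad Q_t=\sqrt{1+\min\{F_t,\lambda_t\}/\ell^2}.$$
We have $s_t\le C$, $s_t'\sqrt{F_t}/\ell\le C$ and $\bar r_t\sqrt{\lambda_t}/\ell=1$. Consequently,
$$s_tQ_t\le C,\qquad z_t\ge c\varepsilon_tQ_t,\tag{14}$$
where the second inequality uses (13). By (11) and $z_t\le X$,
$$F_{t+1}-F_t\le y_t^2-z_t^2+Cz_t/t.\tag{15}$$

For a small constant $\nu\in(0,1/2]$, let
$$\bar Q_t=\max_{t_0\le n\le t}n^\nu Q_n.$$
Then $\bar Q_T\ge T^\nu$ and $\bar Q_{t_0}\le CT^{\nu/2}/g$. It therefore suffices to prove
$$\sum_{t_0\le t<T}\log(\bar Q_{t+1}/\bar Q_t)\le C\Phi.\tag{16}$$
We distinguish three types of rounds.

*Type 1: $F_t>\lambda_t$.* Here $Q_{t+1}^2\le Q_t^2(1+z_t^2/\lambda_t)$, and (14) gives $1/t\le Cz_t^2/\lambda_t$. The summand in (16) is thus at most $Cz_t^2/\lambda_t$. By (7), (10) and (11), these rounds contribute at most
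$$C\log(\lambda_T/\lambda_{t_0})\le C\log(2/g).$$

*Type 2: $F_t\le\lambda_t$ and $s_t(z_t-y_t)\ge c_4\varepsilon_t$.* By (14), $z_t-y_t\ge c\varepsilon_tQ_t$. Since $t_0$ is large, (14) and (15) give
$$F_{t+1}-F_t\le-z_t(c\varepsilon_tQ_t-C/t)\le-c\varepsilon_t^2Q_t^2.$$
Thus $Q_{t+1}^2\le(1-c/t)Q_t^2$. Choose $\nu$ small enough that $\bar Q_{t+1}=\bar Q_t$. These rounds contribute nothing.

*Type 3: all other rounds.* By (13), $s_ty_t\ge\Delta(A_t)+2c_4\varepsilon_t$. Hence $y_t>0$ and $\sigma(c_4\varepsilon_t)\le s_t-c_4\varepsilon_t/y_t$. It follows that
$$\xi_t:=\varepsilon_t/y_t\le C(D_t+\bar r_t).\tag{17}$$

Since $F_t\le\lambda_t$, we have $q_t\le C\varepsilon_tQ_t\le Cz_t$. Therefore $y_t\le Cz_t$ and $y_t^2-z_t^2\le Cz_t\varepsilon_tQ_t$. By (15), $Q_{t+1}\le Q_t+Cz_t\varepsilon_t/\ell^2$. By (14), also $Q_t/t\le Cz_t\varepsilon_t/\ell^2$. Finally $z_t\varepsilon_t\le C\xi_tz_t^2$, so
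$$\bar Q_{t+1}-\bar Q_t\le Ct^\nu\xi_tz_t^2/\ell^2.\tag{18}$$

**Step 3: summing the rounds of Type 3.** First consider those with $\bar r_t\ge\max\{D_t,1/K\}$. By (11), (17), (18) and $\bar Q_t\ge t^\nu$, their summands in (16) are at most
$$\frac{Cz_t^2}{\ell\sqrt{\lambda_t}}\le\frac{C(\sqrt{\lambda_{t+1}}-\sqrt{\lambda_t})}{\ell}.$$
In these rounds $\sqrt{\lambda_{t+1}}/\ell\le C\min\{K,1/g\}$, so they contribute at most $C\Phi$.

The remaining rounds satisfy $\xi_t\le C(D_t+1/K)$. Assign such a round to class $j\in\mathbb Z$ if $2^{-j-1}<y_t\le2^{-j}$. At most $K$ classes are nonempty. Let $t(j)$ be the first round of class $j$, and let $\Omega_j$ be the sum of $z_t^2/\ell^2$ over the class. By Lemma 2 and (7),
$$\sum_j\Omega_j\le C/g^2.$$

For $t$ in class $j$, the condition $\nu\le1/2$ gives
$$t^\nu\xi_t\le2t(j)^\nu\xi_{t(j)}\le2\bar Q_{t(j)}\xi_{t(j)}.$$
By (18), the increments of $\bar Q$ in this class total at most $C\bar Q_{t(j)}\xi_{t(j)}\Omega_j$. Because $\bar Q$ is nondecreasing, $\bar Q_t$ is at least $\bar Q_{t(j)}$ plus the earlier increments of the class. By telescoping, the class contributes at most $\log(1+C\xi_{t(j)}\Omega_j)$ to (16).

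We next show that $\sum_j\xi_{t(j)}\le C$. Classes with $D_{t(j)}\le1/K$ contribute at most $C/K$ each, and there are none if $K=\infty$. Group the other classes by the integer $k$ with $4^k\le t(j)<4^{k+1}$. Within a group, $\xi_{t(j)}\asymp\ell2^{j-k}$ for distinct values of $j$. The sum over the group is therefore at most a constant times its largest term, and hence at most
$$C\{\sigma(C_4\ell2^{-k})-\sigma(c_4\ell2^{-k-1})\}.$$
The intervals $[c_4\ell2^{-k-1},C_4\ell2^{-k}]$ have bounded overlap and lie in $[0,C]$. Since $\sigma$ is monotone and bounded there, the sum over $k$ is at most $C$.

Finally, Jensen's inequality and Cauchy–Schwarz give
$$\sum_j\log(1+C\xi_{t(j)}\Omega_j)\le2\sum_j\log\Big(1+\sqrt{C\xi_{t(j)}\Omega_j}\Big)\le2K\log\Big(1+\frac C{gK}\Big)\le C\Phi.$$
For $K=\infty$, use $\log(1+k)\le k$ in place of Jensen's inequality. This proves (16). ∎

### B.7 Proof of Proposition 3

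Constants in this proof do not depend on $B$. We use $b_t^2\le CS_t$.

A random variable $\chi\in[0,1]$ satisfies $\mathbb E e^{\pm\chi}\le\exp\{(e^{\pm1}-1)\mathbb E\chi\}$. Apply this conditionally to the bounded variables $I_t(A_t)$ and $\Delta(A_t)$, after rescaling, and use Ville's inequality. With probability at least $1-2\delta$, for all $T$,
$$\sum_{t\le T}I_t(\pi_t)\le2\sum_{t\le T}I_t(A_t)+C\le C\log(eT),\qquad\mathcal{PR}_T\le2\sum_{t\le T}\Delta(\pi_t)+C.\tag{19}$$
Work on the intersection of this event with $E_\delta$. The first assertion follows from $\Delta(\pi_t)\le\sqrt{\Psi_tI_t(\pi_t)}$, Lemma 1(v), (19) and Cauchy–Schwarz.

Now let $t<\tau_g$, so that $r_t>gB^*/2$. Let $a$ minimize $\hat\Delta_t$, and choose $a'$ with $z_t(a')^2\ge\kappa$. Then $I_t^B(a')\ge c/\lambda_t$.

Consider the distribution that plays $a'$ with probability $\hat\Delta_t(a)/\hat\Delta_t(a')$ and plays $a$ otherwise. Its estimated gap is at most $2\hat\Delta_t(a)$. Hence
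$$\frac{\hat\Delta_t(\pi_t)^2}{I_t(\pi_t)}\le\frac{4\hat\Delta_t(a)\hat\Delta_t(a')}{\alpha I_t^B(a')}.$$
Since $\hat\Delta_t(a)\le\hat\Delta_t(\pi_t)$, this gives
$$\hat\Delta_t(\pi_t)\le\frac{C(1+r_t)\lambda_t}{\alpha}I_t(\pi_t)\le\frac{Cb_t^2}{\alpha g^2}I_t(\pi_t).\tag{20}$$

Summing (20) and using (19) proves the regret bound for $T<\tau_g$. For the time bound, the left side of (20) is at least $cb_t/\sqrt t$ by Lemma 1(iv). Dividing by $b_t$ and summing gives
$$\sqrt T\le \frac{C\sqrt{S_T}\log(eT)}{\alpha g^2}.\qquad∎$$

### B.8 Proof of Proposition 4

For (a), choose $u_0\perp\phi(a^*)$ with $\langle u_0,\theta^*\rangle=2B^{*2}$, and put $u=gu_0$. Then $\|\theta^*+u\|\ge(1+2g)B^*$, and this norm is at most $B$ for small $g$. Only suboptimal actions have a nonzero inner product with $u$. If $\Delta_{\min}$ is the smallest positive gap, then
$$\sum_{n<t}\langle x(A_n),u\rangle^2\le\frac{g^2X^2\|u_0\|^2}{\Delta_{\min}}\,\mathcal{PR}_{t-1}.$$
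Take $c_*=\Delta_{\min}/(4X^2\|u_0\|^2)$ and apply Lemma 4.

For (b), use the values of $J$ and $N$ from the proof of Proposition 1(b). On $E_\delta$, Lemma 3 gives $e_2^\top W_Te_2\le C_5\log^4T$ for a constant $C_5$. Put $u=e_2/(2\sqrt{C_5}\log^2T)$. For large $T$,
$$1+c/\log^4T\le\|\theta^*+u\|\le B.$$
The claim follows from Lemma 4 and $\mathbb P(E_\delta)\ge1-\delta$. ∎
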